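# The Space Needed to Decide Least Median of Squares in Time $O(n^d)$ by Tests on $d+1$ Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least median of squares (LMS) estimator fits a hyperplane to data of which up to one half may be outliers. For $n$ points in fixed dimension $d\ge2$, Bernholt computes it in expected time $O(n^d)$ and linear space. We ask how much space is needed to decide within this time whether a given width can be attained. We consider randomized algorithms with $S\ge\log n$ bits of workspace that access a read-only input through the signs of arbitrary polynomials in the coordinates of at most $d+1$ points. If a constant fraction of the points may be outliers, every such algorithm needs time
$$\Omega\Big(n^d\,(n/S^{\kappa})^{1/(d+1)}\big/\log^{d+1}n\Big),\qquad \kappa=\lfloor (d+1)^2/4\rfloor .$$
Up to logarithmic factors, time $n^d$ therefore requires space $n^{1/\kappa}$. In the plane this is $\sqrt n$, and we match it, up to logarithmic factors, by an algorithm in the same model.

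**Keywords:** Robust statistics, computational geometry, least median of squares, time-space tradeoff.

## 1 Introduction

A regression estimator is robust if a minority of wrong measurements cannot move it arbitrarily far. Rousseeuw's LMS estimator [19] achieves this by judging a hyperplane only by the $h$ points that it fits best. Let $P_i=(p_{i,1},\dots,p_{i,d})$, $i=1,\dots,n$, be the data. The *hyperstrip* with parameters $a_1,\dots,a_d$ and half width $r$ contains $P_i$ if
$$|p_{i,d}-(a_1p_{i,1}+\dots+a_{d-1}p_{i,d-1}+a_d)|\le r. \tag{1}$$
The estimator is the central hyperplane of a narrowest hyperstrip containing at least $h$ points. We study the corresponding decision.

**Definition 1.1 (decision problem)** *Given $n$ points in $\mathbb R^d$, an integer $h\ge\lceil n/2\rceil$ and a number $r>0$, decide whether some hyperstrip of half width $r$ contains at least $h$ points.*

By scaling we may take $r=1$. The dimension $d\ge2$ is fixed throughout, and logarithms have base 2.

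**Definition 1.2 (model of computation)** *A program with space $S$, for given $n$, $h$ and $r$, has at most $2^S$ states. A final state answers yes or no. Every other state specifies a test, consisting of at most $d+1$ indices and a real polynomial in the coordinates of the points with these indices. In one step the program obtains the sign of the polynomial and, depending on it and possibly on random choices, moves to the next state. On every input it must be correct with probability at least $2/3$. Its time $T$ is the worst-case expected number of steps.*

Degrees and coefficients are unrestricted, and computation between tests is free. A program may use orientation tests, compare distances from a point, or extract digits of a coordinate and hash them. It may not combine more than $d+1$ points in one test. In particular, the model does not cover a direct comparison of the widths of two unrelated candidate hyperstrips.

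Edelsbrunner and Souvaine [10] compute the planar estimator in time $O(n^2)$ and space $O(n)$. Bernholt [4] achieves expected time $O(n^d)$ and space $O(n)$ for every fixed $d$. For $d\ge3$, the term $n^d$ comes from his procedure DecideLMS, which, for a given width, needs only tests on $d+1$ points. For the related 3-sum problem, Wang [21] and Lincoln et al. [17] show that time about $n^2$ is possible with space about $\sqrt n$. Hence linear space is not obviously necessary.

The known lower bounds for LMS concern time alone. Erickson, Har-Peled and Mount [13] reduce affine degeneracy to LMS. Affine degeneracy needs $\Omega(n^d)$ orientation tests by the work of Erickson and Seidel [14] and Erickson [12], and Munteanu et al. [18] transfer this bound to halfspace discrepancy. Erickson [11] proves a bound of $\Omega(n^2)$ for 3-sum with tests on three numbers. Some restriction on the algorithms is essential there: linear decision trees with tests on four numbers have subquadratic depth [16], and Alman and Vassilevska Williams [1] have found a truly subquadratic algorithm. Fischer [15] recovers several geometric hardness results from a different hypothesis.

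Time-space tradeoffs are usually proved by cutting a computation into blocks and bounding the progress in each block [5, 6, 22]. We are not aware of a tradeoff that exceeds $n^d$ for LMS or affine degeneracy. The obstacle is that $S$ bits can name about $S$ points on which about $S^d$ useful tests can be made. A single short block can therefore make a lot of progress. We show that such point sets cannot be renewed quickly, by analysing blocks of all lengths simultaneously.

Section 2 gives the main argument, using lemmas from Sections 3, 4 and 5. Section 6 contains the algorithm, and Section 7 treats three related problems.

## 2 Main Argument

Let $D=d+1$ and $\kappa=\lfloor D^2/4\rfloor$, and assume $\lceil n/2\rceil\le h\le\gamma n$ for a constant $\gamma<1$. Consider a program with time $T$ and space $S\ge\log n$.

In Section 3 we build an input from $N=\Theta(n)$ *items*, each consisting of two points. The items appear in an order $\pi$. Among the $D$-element sets of items, $M^d=\Theta(n^d)$ are *critical*, and any $d$ items lie in at most one critical set. A test *reads* an item if it uses one of its points. It *inspects* a critical set if it reads all its items. Lemma 3.4 provides the following, for every $\pi$:

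1. The answer for the input is no.
2. For every critical set $\tau$ there is a second input with answer yes. Every test of the program that does not inspect $\tau$ has the same outcome on both inputs.

Stop the program after $T_0=\lceil20T\rceil$ steps, answering no if it has not finished. It now accepts the first input with probability at most $1/3$ and the second with probability at least $2/3-1/20$. With the same random choices, the two runs coincide until $\tau$ is inspected. So the run on the first input inspects each critical set with probability at least $1/4$. In expectation it inspects at least $M^d/4$ different critical sets. As one step inspects at most one, $T=\Omega(n^d)$.

Now choose $\pi$ uniformly at random, and put
$$s=\lceil S+(D+2)\log N\rceil,\qquad g=\frac{c\,(N/s^\kappa)^{1/D}}{\log^dN}, \tag{2}$$
where $c=c(d)\le1/2$ is a small positive constant. We claim that $T=\Omega(N^dg/\log N)$. This is clear if $g<1$ or $T_0>N^D$. Otherwise $s^d\le s^\kappa\le N$, and Lemma 5.1 applies to every fixed sequence of random choices. With probability at least $1-1/N$ over $\pi$, only $O(T_0\log N/g+s^d)$ critical sets are inspected. Averaging gives
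$$M^d/4\le M^d/N+O(T_0\log N/g+N),$$
which implies the claim. Since $s=\Theta(S)$, we obtain:

**Theorem 2.1** *Fix $d\ge2$ and $\gamma<1$, and let $\lceil n/2\rceil\le h\le\gamma n$. Every program in the sense of Definition 1.2 that solves the decision problem with space $S\ge\log n$ has time*
$$T=\Omega\left(n^d+\frac{n^d}{\log^{d+1}n}\Big(\frac n{S^\kappa}\Big)^{1/(d+1)}\right).$$
*In particular, $T\le n^d\log^{O(1)}n$ implies $S\ge n^{1/\kappa}/\log^{O(1)}n$.*

Section 6 proves the following upper bound.

**Theorem 2.2** *For fixed $d\ge2$, the decision problem is solved by a program in the sense of Definition 1.2 with time $O(n^d\log^3n)$ and space $O(\sqrt n\log^2n)$.*

For $d=2$ the lower bound reads $T=\Omega\big(n^{7/3}/(S^{2/3}\log^3n)\big)$. Thus, in this model and up to logarithmic factors, space $\sqrt n$ is necessary and sufficient for quadratic time in the plane.

## 3 Construction of the Input

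We use Erickson's curve $(t,\dots,t^{d-1},t^{d+1})$ [12] and, as in [13], two vertically shifted copies of a point set. Perturbing a generic but highly degenerate input is the strategy of [11]. Lemma 3.3 makes it work for arbitrary tests on $d+1$ points.

Let
$$M=\lfloor\min(h-d-2,\,n-h)/(2d)\rfloor,\qquad N=2dM,$$
and put $o_j=D^{2j}M$ and $o=o_1+\dots+o_d$. The set $V$ of items is the union of the $D$ disjoint *classes*
$$V_0=\{-o-dM,\dots,-o-1\},\qquad V_j=\{o_j+1,\dots,o_j+M\}\quad(1\le j\le d).$$
A set of $D$ items is *critical* if its sum is zero.

**Lemma 3.1** *Every critical set has one item in each class. There are $M^d$ critical sets, and any $d$ items lie in at most one of them.*

**Proof:** Suppose a critical set has $m_j$ items in $V_j$. Its sum differs from $\sum_{j\ge1}(m_j-m_0)o_j$ by at most $DdM<D^2M$. The latter number is a multiple of $D^2M$, so it is zero. Since $|m_j-m_0|<D^2$, all $m_j$ are equal, and hence equal to 1. Every choice of one item from each of $V_1,\dots,V_d$ has exactly one completion in $V_0$. Finally, $d$ items of a set with sum zero determine the last one. □

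For a function $y:V\to\mathbb R$ and a bijection $\pi:\{1,\dots,N\}\to V$, define the input $\mathcal P(y,\pi)$ as follows. For $t=\pi(i)$, the points $P_{2i-1}$ and $P_{2i}$ are
$$(t,t^2,\dots,t^{d-1},\,y(t)\pm1).$$
The remaining points are fixed and lie on the last coordinate axis. Of these, $h-N-D\ge1$ *inner* points have distinct heights in $[-1/2,1/2]$. The other $n-h-N+D$ have heights $4,8,12,\dots$.

For a set $\sigma$ of $D$ real numbers, write
$$[\sigma]y=\sum_{t\in\sigma}\frac{y(t)}{\prod_{t'\in\sigma\setminus\{t\}}(t-t')},\qquad f_\sigma(v)=\prod_{t\in\sigma}(v-t).$$
The divided difference $[\sigma]y$ vanishes exactly if $y$ agrees on $\sigma$ with a polynomial of degree less than $d$. We use the standard identities
$$[\sigma]\,t^d=1,\qquad[\sigma]\,t^{d+1}=\sum_{t\in\sigma}t,\qquad[\sigma]\,\frac1{v-t}=\frac1{f_\sigma(v)}. \tag{3}$$

**Lemma 3.2** *There is a bound $\eta=n^{-O(1)}$ such that, if $\max_t|y(t)|\le\eta$, the answer for $\mathcal P(y,\pi)$ is yes exactly if $[\sigma]y=0$ for some set $\sigma$ of $D$ items.*

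**Proof:** Associate with a hyperstrip of half width 1 the polynomial $q(t)=a_d+a_1t+\dots+a_{d-1}t^{d-1}$. The hyperstrip contains both points of item $t$ exactly if $q(t)=y(t)$. It contains at most $h-N-D$ points of the axis. Hence it can contain $h$ points only if $q=y$ on $D$ items.

Conversely, let $q=y$ on $\sigma$. By Lagrange interpolation, $|q|\le n^{O(1)}\eta<1/2$ on $V\cup\{0\}$ for suitable $\eta<1/2$. The hyperstrip then contains all inner points, at least one point of every item, and both points of every item in $\sigma$. These are at least $h$ points. □

**Lemma 3.3** *For every critical set $\tau$ there is a function $z_\tau:V\to\mathbb R$ with $[\tau]z_\tau=0$ and $[\sigma]z_\tau>0$ for all other critical sets $\sigma$.*

**Proof:** Add $1/2$ to the largest item of each class, and call the resulting numbers $v_0<\dots<v_d$. For critical $\sigma$ put
$$w_k=\prod_{l\ne k}(v_k-v_l)^{-1},\qquad c_k(\sigma)=w_kf_\sigma(v_k).$$
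By Lemma 3.1, both $w_k$ and $f_\sigma(v_k)$ have sign $(-1)^{d-k}$, so $c_k(\sigma)>0$.

The sum $\sum_kc_k(\sigma)$ is the divided difference of $f_\sigma$ at $v_0,\dots,v_d$. The polynomial $f_\sigma$ is monic of degree $d+1$ and has no term of degree $d$. By (3), the sum therefore equals $C=v_0+\dots+v_d$, independently of $\sigma$. Define
$$z_\tau(t)=\sum_{k=0}^d\frac{c_k(\tau)^2}{w_k(v_k-t)}-Ct^d.$$
Again by (3),
$$[\sigma]z_\tau=\sum_k\frac{c_k(\tau)^2}{c_k(\sigma)}-C=\sum_k\frac{(c_k(\tau)-c_k(\sigma))^2}{c_k(\sigma)}\ge0.$$
Equality means that $f_\sigma-f_\tau$, which has degree less than $d$, vanishes at all $v_k$. This holds exactly for $\sigma=\tau$. □

**Lemma 3.4** *For every program there are functions $y$ and $y_\tau$, one for each critical set $\tau$, such that for all $\pi$:*

1. *The answer for $\mathcal P(y,\pi)$ is no, and the answer for $\mathcal P(y_\tau,\pi)$ is yes.*
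2. *Every test of the program that does not inspect $\tau$ has the same outcome on these two inputs.*

**Proof:** For $\beta\in\mathbb R^{d+1}$ let
$$y_\beta(t)=\beta_0+\beta_1t+\dots+\beta_{d-1}t^{d-1}+\beta_dt^{d+1}.$$
For a set $\sigma$ of at most $D$ items, consider the linear map $\beta\mapsto y_\beta|_\sigma$. If $\sigma$ is not critical, this map is onto, by interpolation and (3). If $\sigma$ is critical, its image is the hyperplane on which the linear form $[\sigma]$ vanishes.

Once $\pi$ is fixed, a test becomes a polynomial $F$ in the values $y(t)$ on the set $\sigma$ of items that it reads. Only finitely many pairs $(F,\sigma)$ arise from all states and all $\pi$. We ignore those with $F\equiv0$. If $\sigma$ is not critical, put $G=F$. If $\sigma$ is critical, write $F=([\sigma]y)^kG$ with $k\ge0$ maximal. In both cases $G(y_\beta)$ is a nonzero polynomial in $\beta$.

Choose $\beta$ such that all these polynomials are nonzero, $\beta_d\ne0$, and $|y_\beta|<\eta$ on $V$. Put
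$$y=y_\beta+\varepsilon t^d,\qquad y_\tau=y_\beta+\varepsilon z_\tau.$$
Take $0<\varepsilon<|\beta_d|$ so small that all these functions are bounded by $\eta$ and every $G$ has the same sign on them as on $y_\beta$.

For every set $\sigma$ of $D$ items we have $[\sigma]y=\beta_d\sum_{t\in\sigma}t+\varepsilon\ne0$, whereas $[\tau]y_\tau=0$. Lemma 3.2 gives Property 1. For critical $\sigma\ne\tau$, both $[\sigma]y=\varepsilon$ and $[\sigma]y_\tau=\varepsilon[\sigma]z_\tau$ are positive. Hence $F$ has the same sign on $y$ and $y_\tau$ whenever $\sigma\ne\tau$. □

## 4 Dense Sets

In this section and the next, we use only that there are $N$ items, that critical sets have $D$ elements, and that any $d$ items lie in at most one critical set. We assume $g\ge1$ in (2), so that $s^d\le s^\kappa\le N$.

Call a set $W$ of items *$\theta$-dense* if each of its items lies in at least $\theta$ critical sets contained in $W$. The next lemma says that the number of random items needed to obtain a $\theta$-dense set of size about $s$ grows at least linearly in $\theta$. Its proof describes a dense set by a small fingerprint, in the spirit of the container method [3, 20]. The choice of kernels is the spreadness device known from work on sunflowers [2].

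**Lemma 4.1** *Let the constant $c$ in (2) be small enough. If $1\le\theta\le s^{d-1}$ and $u\le\theta sg$, then a uniformly random set of $u$ items contains a $\theta$-dense set $W$ with $s<|W|\le2s$ with probability at most $2^{-s}$.*

**Proof:** Note that $u\le s^dg\le cN\le N/2$. Put
$$\alpha=2^{-d-3},\qquad\rho=\frac{\alpha}{2\log(N+1)},\qquad m=\lceil\alpha s/D\rceil.$$
Constants hidden in $O(\cdot)$ in this proof depend on $d$ but not on $c$. Call $j\in\{1,\dots,D\}$ *admissible* if
$$\theta\rho^{j-1}\le(2s)^{\max(d-j,0)}. \tag{4}$$
For a set $R$ of items, call a set $K$ *$R$-popular* if $|K|$ is admissible and at least $\theta\rho^d/2$ critical sets $\sigma\supseteq K$ satisfy $\sigma\setminus K\subseteq R$. A *chain* is a family of $m$ sets that can be ordered so that each has an element outside the union of its predecessors.

*Step 1: Every $\theta$-dense $W$ with $s<|W|\le2s$ contains a chain of $R$-popular sets, for some $R$ with $|R|\le2\rho s/\alpha$.*

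Let $\deg K$ be the number of critical sets $\sigma$ with $K\subseteq\sigma\subseteq W$. For $t\in W$, choose a *kernel* $K_t\subseteq W$ that maximizes $\rho^{-|K|}\deg K$ among the sets $K$ containing $t$. Write $j=|K_t|$. Maximality gives
$$\deg K_t\ge\theta\rho^{j-1},\qquad\deg(K_t\cup Y)\le\rho^{|Y|}\deg K_t\quad\text{for }Y\cap K_t=\emptyset. \tag{5}$$
In particular $j\le D$. Since $d$ items determine a critical set, $\deg K_t\le(2s)^{\max(d-j,0)}$. Thus $j$ is admissible.

Include each item of $W$ in $R$ independently with probability $\rho$. Let $X$ count the critical sets $\sigma\supseteq K_t$ with $\sigma\setminus K_t\subseteq R$. Then
$$\mathrm EX=\rho^{D-j}\deg K_t\ge\theta\rho^d.$$
Group the pairs of critical sets between $K_t$ and $W$ by their intersection $Y$ outside $K_t$. By (5),
$$\mathrm EX^2\le\sum_{K_t\subseteq\sigma\subseteq W}\ \sum_{Y\subseteq\sigma\setminus K_t}\deg(K_t\cup Y)\,\rho^{2(D-j)-|Y|}\le2^d(\mathrm EX)^2.$$
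The Paley–Zygmund inequality gives
$$\Pr[X\ge\mathrm EX/2]\ge\frac{(\mathrm EX)^2}{4\,\mathrm EX^2}\ge2\alpha.$$
So $K_t$ is $R$-popular with probability at least $2\alpha$.

Let $Z$ be the number of $t\in W$ with popular kernel. Then $\mathrm E[Z-\alpha|R|/\rho]\ge\alpha|W|$. Fix an outcome with $Z-\alpha|R|/\rho\ge\alpha|W|$. It has $Z\ge\alpha s$ and, as $Z\le2s$, also $|R|\le2\rho s/\alpha$. The popular kernels cover at least $\alpha s$ items and have at most $D$ items each. A greedy choice therefore yields a chain.

*Step 2: For a fixed $R$ with $|R|\le2\rho s/\alpha$, the random set contains a chain of $R$-popular sets with probability at most $4^{-s}$.*

Let $K'$ be a set of $j-1$ items. If $t\notin K'$ and $K'\cup\{t\}$ is popular, then at least $\theta\rho^d/2$ sets $Y\subseteq R$ of size $D-j$ complete it to a critical set. The $d$ items of $K'\cup Y$ determine $t$. So the number of such items $t$ is at most
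$$Q_j=\frac{2(2\rho s/\alpha)^{D-j}}{\theta\rho^d}=O\big(s^{D-j}\rho^{1-j}/\theta\big).$$
For admissible $j$, we get from $u\le\theta sg$ and (4)
$$\frac{u^jQ_j}N=O\Big(\frac{\theta^{j-1}s^Dg^j\rho^{1-j}}N\Big)=O\Big(s\cdot\frac{s^{e_j}(g\rho^{1-j})^j}{N}\Big),$$
where $e_j=d+(j-1)\max(d-j,0)$. For $j\le d$ we have $e_j=j(D-j)\le\kappa$, and $e_D=d\le\kappa$. Moreover, (2) and $j\le D$ give $(g\rho^{1-j})^j=O(cN/s^\kappa)$. Therefore
$$u^jQ_j/N=O(cs). \tag{6}$$

Draw the $u$ items in random order, and fix a chain $I_1,\dots,I_m$ of sets of positions in $\{1,\dots,u\}$ with admissible sizes. Reveal the items at these positions set by set, in the order of the chain. The last new item of each set is uniform among at least $N/2$ items. Hence all $m$ sets are popular with probability at most $\prod_l(2Q_{|I_l|}/N)$. We sum over all chains, counted as unordered families. By (6), the result is at most
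$$\frac1{m!}\Big(\sum_{j\text{ admissible}}\frac{2u^jQ_j}N\Big)^m\le\Big(\frac{O(cs)}m\Big)^m.$$
Since $m\ge\alpha s/D$, this is at most $4^{-s}$ if $c$ is small enough.

There are at most $(N+1)^{2\rho s/\alpha}=2^s$ choices of $R$. A union bound completes the proof. □

## 5 Counting the Inspected Sets

On the input $\mathcal P(y,\pi)$, the outcome of a test is determined by the items that it reads. After the random choices for each step are fixed, a program is therefore a procedure of the following kind.

**Lemma 5.1** *Consider a deterministic procedure with at most $2^S$ states that makes $T_0\le N^D$ steps. In each step it reads $\pi(i)$ for at most $D$ positions $i$ specified by its state. Its next state is an arbitrary function of the state, the step number and the items read. If $g\ge1$ and $\pi$ is uniformly random, then with probability at least $1-1/N$ it inspects $O(T_0\log N/g+s^d)$ different critical sets.*

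**Proof:** Let $b=\lfloor sg/D\rfloor\ge1$. For each power of two $\theta$ with $1\le\theta\le s^{d-1}$, cut the steps into consecutive *$\theta$-blocks* of length $\theta b$. The last block may be shorter. Except at the top level, each $\theta$-block lies in a $2\theta$-block, its parent.

Fix a $\theta$-block and a state, and run the block from this state, whether or not the actual computation does so. Each position read for the first time in this run holds a uniformly random item among those not yet read. After padding with further random items, the items read form a uniformly random set of size $D\theta b\le\theta sg$, and Lemma 4.1 applies.

There are $2^S$ states and at most $N^{D+1}$ blocks in total, and $2^SN^{D+1}2^{-s}\le1/N$. Thus, with probability at least $1-1/N$, the actual computation has the following property, which we now assume:

$(*)$ For every $\theta$, the items read in a $\theta$-block contain no $\theta$-dense set $W$ with $s<|W|\le2s$.

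For a $\theta$-block $J$, let $U(J)$ be the union of all $\theta$-dense sets of size at most $s$ among the items read in $J$. Unions of $\theta$-dense sets are $\theta$-dense. If we form the union one set at a time, its size grows by at most $s$ each time. By $(*)$ it can never exceed $s$. Hence $|U(J)|\le s$.

From $U(J)$, repeatedly delete an item that lies in fewer than $2\theta$ critical sets within the remaining set. Charge the critical sets destroyed in this way to $J$. There are at most $2\theta s$ of them. What remains is $2\theta$-dense and has size at most $s$. If $J$ has a parent $J'$, the remainder is therefore contained in $U(J')$. At the top level the remainder is empty, because an item lies in at most $s^{d-1}<2\theta$ critical sets within a set of size at most $s$.

An inspected critical set is 1-dense and has size $D\le s$. So it is contained in $U(J)$ for the 1-block $J$ in which it is inspected. It is either charged to $J$ or contained in $U(J')$ for the parent $J'$. Continuing upwards, it is charged to some block. The number of inspected critical sets is thus at most
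$$\sum_\theta\Big(\frac{T_0}{\theta b}+1\Big)\,2\theta s=O\Big(\frac{T_0\log N}g+s^d\Big).\qquad\square$$

## 6 Procedure SmallDecideLMS

We now prove Theorem 2.2. The procedure divides the problem by random sampling [7]. Triangulating the sample arrangement would lead to tests on too many points, so we work with pairs of edges instead.

By (1), each point defines two closed halfspaces in the space of parameters $(a_1,\dots,a_d)$. Every parameter vector lies in at least one of them. It lies in both exactly if its hyperstrip contains the point. As in [4], we must decide whether some vector has *depth* at least $n+h$, that is, lies in at least that many halfspaces.

We first remove degeneracies. Add a box so large that its interior contains a deepest vector. Increase $r$ by a number $\delta>0$ so small that even an increase by $2\delta$ leaves the maximum depth unchanged. Such a $\delta$ exists because each of the finitely many subsets of the points has a narrowest hyperstrip. Then perturb all hyperplanes, including those of the box, into general position by much smaller amounts. This preserves the maximum depth in the box.

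All three changes are made symbolically, as in [8]. A determinant formed from at most $d+1$ hyperplanes becomes a polynomial in the symbols. Its $O(1)$ coefficients are polynomials in at most $d+1$ input points, so its sign costs $O(1)$ tests. Only such signs are used below.

The maximum depth in the box is attained at a vertex of the arrangement. We loop over the $O(n^{d-2})$ planes obtained by intersecting $d-2$ hyperplanes. In each plane the other hyperplanes induce $O(n)$ lines in general position, and we proceed as follows.

1. Store a sample consisting of $\lceil\sqrt n\rceil$ independent random lines and the lines of the box. Compute the depth of each sample vertex in the box by scanning the input.
2. For each cell of the sample arrangement inside the box, and each pair $e,e'$ of its edges, let $Q$ be the convex hull of $e\cup e'$. Scan the input, comparing each line with the at most four corners of $Q$. Store the lines that meet $Q$. Among the other halfspaces, count those that contain $Q$.
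3. For each stored line outside the sample that crosses both $e$ and $e'$, sort its intersections with the other stored lines. Walk along it from $e$ to $e'$, and maintain the depth starting from the count of Step 2.

A vertex in the box that is not treated in Step 1 lies on a line outside the sample. It belongs to a chord of a sample cell between two edges $e,e'$, and this chord lies in $Q$. Hence Step 3 finds the vertex and its depth.

No sample line crosses the interior of $Q$, and at most eight touch $Q$. There are $n^{O(1)}$ possible sets $Q$ over all planes. A fixed one that is crossed by more than $A\sqrt n\log n$ lines is missed by the sample with probability $n^{-\Omega(A)}$. For a large constant $A$, all stored lists therefore have length $O(\sqrt n\log n)$ with probability at least $1-1/n$. If a list is longer, we stop with an arbitrary answer. The space is $O(\sqrt n\log^2n)$ bits.

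By the zone theorem [9], the cells adjacent to one line in an arrangement of $k$ lines have $O(k)$ edges in total. Summing over the lines, there are $O(k^2)$ pairs of edges of a common cell. In our case these are $O(n)$ pairs. They are enumerated by tracing the cell on each side of each edge, using one scan of the sample per step and $O(\log n)$ further bits. Each pair costs $O(n)$ in Step 2 and $O(n\log^3n)$ in Step 3, and Step 1 costs $O(n^2)$. So each plane takes time $O(n^2\log^3n)$, which proves Theorem 2.2.

## 7 Related Problems

The counting in Sections 4 and 5 is independent of the geometry and of the type of test. It has three further consequences.

**Corollary 7.1** *For fixed $d\ge2$ and $S\ge\log n$, the bound of Theorem 2.1 also holds in the following cases.*

1. *Deciding whether $d+1$ of $n$ points in $\mathbb R^d$ lie on a hyperplane, by polynomial tests on at most $d+1$ points.*
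2. *With $d=2$: deciding whether three of $n$ real numbers sum to zero, by polynomial tests on at most three numbers.*
3. *Listing, for each optimal LMS hyperstrip in turn, the indices of the points on its boundary, with $h$ as in Theorem 2.1. Here the algorithm reads one input point or writes one index per step and may use arbitrary operations. The output is write-only. The bound holds even for integer coordinates of $O(\log n)$ bits and outputs of $O(n^d)$ indices.*

**Proof:**

1. Use the points $(t,\dots,t^{d-1},y(t))$, $t\in V$, with $M=\lfloor n/(2d)\rfloor$. The points of a $D$-set $\sigma$ lie on a hyperplane exactly if $[\sigma]y=0$. Add fewer than $2d$ fixed points in general position to reach $n$. In the proof of Lemma 3.4, include the orientation determinants involving these points among the tests. The rest is unchanged.

2. We use a construction in the style of [11]. With $M=\lfloor n/4\rfloor$, take the three classes of numbers
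$$\beta_1+i\beta_0,\qquad\beta_2+j\beta_0,\qquad-\beta_1-\beta_2-k\beta_0\qquad(1\le i,j\le M,\ 1\le k\le2M),$$
for small generic $\beta$, padded with large positive numbers. The critical triples are those with $i+j=k$. On any set of at most three items, the map from $\beta$ to their values is onto, except for critical triples and triples within one class. For these its image is a plane.

   For the input with answer no, add $\varepsilon i^2$ and $\varepsilon j^2$ in the first two classes. For the critical triple $(i^*,j^*,i^*+j^*)$, add $\varepsilon(i-i^*)^2$ and $\varepsilon(j-j^*)^2$ instead. This triple then has sum zero, while every other critical triple has positive sum in both inputs. Within one class the two inputs differ by an affine function of the index, so the linear form defining the plane has the same value on both. The proof of Lemma 3.4 and the argument of Section 2 now apply.

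3. Use $\mathcal P(y,\pi)$ with $y(t)=t^{d+1}/B$ for a sufficiently large integer $B=n^{O(1)}$. Take multiples of $1/(2n)$ as inner heights. By the proof of Lemma 3.2, the optimal half width is 1. There is one optimal hyperstrip for each critical set, and its boundary contains exactly the $2D$ points of this set. Scaling the last coordinate by $2nB$ makes the input integral. With $O(\log n)$ more bits, the algorithm can read the items of each reported set in one additional step. A correct run then inspects all critical sets, and the argument of Section 2 applies. □

By Part 2, the $O(\sqrt n)$ words used by the quadratic 3-sum algorithm of Lincoln et al. [17] are optimal, up to logarithmic factors, for tests on three numbers.

## 8 Conclusions

For programs whose tests involve at most $d+1$ points, and a constant fraction of outliers, the LMS decision cannot be made in time $O(n^d)$ without polynomial workspace. In the plane, up to logarithmic factors, the linear space of [4, 10] can be reduced to $\sqrt n$ for this decision and no further. For $d\ge3$ we have only shown that the exponent of the required space lies between $1/\lfloor(d+1)^2/4\rfloor$ and $1/2$. We also leave open the exact tradeoff below this threshold and the case of tests on more points.

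## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194:795–815, 2021.

[3] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the American Mathematical Society*, 28:669–709, 2015.

[4] T. Bernholt. Computing the least median of squares estimator in time $O(n^d)$. In *Computational Science and Its Applications (ICCSA)*, 2005.

[5] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 11:287–297, 1982.

[6] A. Borodin, F. Fich, F. Meyer auf der Heide, E. Upfal, and A. Wigderson. A time-space tradeoff for element distinctness. *SIAM Journal on Computing*, 16:97–99, 1987.

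[7] K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete & Computational Geometry*, 2:195–222, 1987.

[8] H. Edelsbrunner and E. P. Mücke. Simulation of simplicity: a technique to cope with degenerate cases in geometric algorithms. *ACM Transactions on Graphics*, 9:66–104, 1990.

[9] H. Edelsbrunner, J. O'Rourke, and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15:341–363, 1986.

[10] H. Edelsbrunner and D. L. Souvaine. Computing least median of squares regression lines and guided topological sweep. *Journal of the American Statistical Association*, 85:115–119, 1990.

[11] J. Erickson. Lower bounds for linear satisfiability problems. *Chicago Journal of Theoretical Computer Science*, 1999(8), 1999.

[12] J. Erickson. New lower bounds for convex hull problems in odd dimensions. *SIAM Journal on Computing*, 28:1198–1214, 1999.

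[13] J. Erickson, S. Har-Peled, and D. M. Mount. On the least median square problem. *Discrete & Computational Geometry*, 36:593–607, 2006.

[14] J. Erickson and R. Seidel. Better lower bounds on detecting affine and spherical degeneracies. *Discrete & Computational Geometry*, 13:41–57, 1995. Erratum in 18:239–240, 1997.

[15] N. Fischer. Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162, 2026.

[16] A. Grønlund and S. Pettie. Threesomes, degenerates, and love triangles. *Journal of the ACM*, 65(4), Article 22, 2018.

[17] A. Lincoln, V. Vassilevska Williams, J. R. Wang, and R. R. Williams. Deterministic time-space tradeoffs for $k$-SUM. In *International Colloquium on Automata, Languages, and Programming*, 2016.

[18] A. Munteanu, S. Omlor, and J. M. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061, 2026.

[19] P. J. Rousseeuw. Least median of squares regression. *Journal of the American Statistical Association*, 79:871–880, 1984.

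[20] D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201:925–992, 2015.

[21] J. R. Wang. Space-efficient randomized algorithms for $k$-SUM. In *European Symposium on Algorithms*, 2014.

[22] A. C.-C. Yao. Near-optimal time-space tradeoff for element distinctness. *SIAM Journal on Computing*, 23:966–975, 1994.
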